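\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\bc}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\ue}{\underline\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\bpsi}{\boldsymbol\psi}
\DeclareMathOperator{\avg}{avg}

\title{Where t-SNE Places the Clusters: Central Configurations and the Long-Time Behavior of the Embedding Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what governs the relative positions of well-separated clusters in a t-SNE visualization. We follow gradient descent from a small initialization through the entire embedding stage, with bounds that are uniform in the sample size. Let $\eps$ be the total affinity between clusters and $t$ the rescaled number of iterations. The clusters keep bounded radii, and their distances grow like $t^{1/4}$ until $t$ is of order $\eps^{-2}$. During this period the centroids approach central configurations of the inverse-square $N$-body potential, with the cluster sizes as masses. For a generic initial layout, the selected configuration depends on the data only through these sizes. In particular, three clusters form an equilateral triangle, whatever their sizes and their distances in the data. The intercluster affinities first affect the layout at $t\asymp\eps^{-2}$, which for Gaussian mixtures is exponential in the squared separation. When these affinities are comparable, the final layout is nearly stationary for a coarse-grained t-SNE loss. For arbitrary fixed affinities, including sparse ones, and any initialization, we show that whenever the map separates into islands, their layout converges to a central configuration.
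\end{abstract}

\section{Introduction}

The t-distributed stochastic neighbor embedding (t-SNE) of \citet{MH} is a standard tool for displaying clustered data. Readers of a t-SNE plot ask which points belong together, and how the resulting groups are related. The first question has received much theoretical attention. Our understanding of the second is mainly empirical. \citet{WVJ} observed that three clusters at very unequal distances can appear equidistant, \citet{KL} traced the global arrangement to the initialization, and \citet{CP} documented large distortions of it.

\citet{CM} divided the embedding stage of t-SNE into an amplification phase, in which clusters repel each other, and a stabilization phase. Their theorems apply while the diameter of the map is $o(1)$. They asked what the map converges to afterwards, how many iterations this takes, and whether global structure has to be sacrificed.

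This paper addresses these questions for well-separated clusters. Between amplification and actual stabilization lies a long \emph{expansion phase}. In it, the arrangement of the clusters is dictated by a classical equation of celestial mechanics, in which the distances between the original clusters do not appear.

\subsection{The t-SNE Iterations}

Let $\mathbf P=(p_{ij})$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal and entries summing to one. For data $X_1,\dots,X_n\in\R^p$, the original choice is
\begin{equation}\label{P}
p_{ij}=\frac{p_{i|j}+p_{j|i}}{2n},\qquad p_{j|i}=\frac{\exp(-|X_i-X_j|^2/2\tau_i^2)}{\sum_{l\ne i}\exp(-|X_i-X_l|^2/2\tau_i^2)}.
\end{equation}
Fast implementations keep only nearest neighbors \citep{M14}. For a map $y_1,\dots,y_n\in\R^2$, put
\[
w_{ij}=(1+|y_i-y_j|^2)^{-1},\qquad Z=\sum_{i\ne j}w_{ij},\qquad q_{ij}=w_{ij}/Z\quad(i\ne j).
\]
As in \citet{CM}, we study gradient descent without momentum. One iteration with step size $h$ is
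\begin{equation}\label{update}
y_i^{+}=y_i+h\sum_{j\ne i}(q_{ij}-\alpha p_{ij})\,w_{ij}\,(y_i-y_j).
\end{equation}
The \emph{early exaggeration stage} uses some $\alpha\ge1$ for $K_0$ iterations. The \emph{embedding stage} then uses $\alpha=1$, and we number its iterations $k=0,1,\dots$. The mean of the map is conserved, and we take it to be zero. We write $\eta=h/n$.

\subsection{Main Results and Contribution}

Let $\eps$ be the total affinity between different clusters, and measure time by $t\approx kh/n$. Our contributions are the following.
\begin{itemize}
\item \textbf{Expansion.} The clusters stay separated and bounded at every iteration. Their distances are of order $t^{1/4}$ for $1\lesssim t\lesssim\eps^{-2}$ (Theorem \ref{thm:exp}).
\item \textbf{Layout.} During the expansion, the centroids approach central configurations (Theorem \ref{thm:cc}). Generically they stay near a single one, determined by the cluster sizes and the initial layout (Theorem \ref{thm:sel}). For three clusters it is the equilateral triangle (Theorem \ref{thm:tri}).
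\item \textbf{Stabilization.} The time $\eps^{-2}$ at which the data begin to affect the layout is sharp (Theorem \ref{thm:tri}). We also describe the limit of the iterations (Theorem \ref{thm:stab}).
\item \textbf{Universality.} For fixed $n$, convergence of separating islands to a central configuration requires no assumption on $\mathbf P$ or on the initialization (Theorem \ref{thm:any}).
\end{itemize}

\paragraph{Practical implications.} For well-separated clusters, the theory has three consequences. First, equal spacing in a plot is not evidence of equal dissimilarity in the data. Second, the distances supplied by an informative initialization are gradually erased as the iterations continue. Third, a plot that has almost stopped changing may be very far from converged.

\subsection{Related Work}

\citet{AHK} and \citet{LS} proved that early exaggeration forms clusters. The closest work is \citet{CM}. We take from it the two-stage framework, the linearization of the early iterations, and the idea of summing the repulsive forces cluster by cluster. Once the map has diameter of order one, that linearization fails and the collapsed clusters can open up again. Different arguments are then needed.

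The long-time behavior of the gradient flow for a fixed $\mathbf P$ was studied by \citet{JW}, who gave conditions for boundedness, and by \citet{W}, who proved an optimal diameter bound $Ct^{1/4}$ when all $p_{ij}$ are positive. There $C$ depends on $n$ and $\mathbf P$, and in a diverging map all pairwise distances are comparable. That regime differs from ours, in which bounded clusters move apart. Large-sample limits and critical points of the loss are treated by \citet{AF}, \citet{MP}, \citet{CHMP} and \citet{HM}. Limitations of stationary or optimal maps are proved by \citet{BSV} and \citet{LM}. To our knowledge, none of these works identifies the arrangement of the clusters along the iterations.

Several tools come from other fields. Central configurations are classical \citep{Mo}, and self-similar spreading under power-law repulsion is well known in physics \citep{FO}. The \L ojasiewicz inequality was applied to descent methods by \citet{AMA} and to limiting $N$-body shapes by \citet{MM}. Our diameter bound uses a convex function of the type introduced by \citet{G} in scattering theory.

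\subsection{Notation and Organization}

Let $H_1,\dots,H_R$, with $R\ge2$, partition $[n]=\{1,\dots,n\}$. We write $i\sim j$ if $i$ and $j$ lie in the same cluster. Cluster $r$ has \emph{mass} $m_r=|H_r|/n$ and \emph{centroid} $c_r=\avg_{i\in H_r}y_i$, and we put $x_i=y_i-c_r$ for $i\in H_r$. On $(\R^2)^R$, norms and gradients refer to $\langle\mathbf a,\mathbf b\rangle=\sum_rm_r\,a_r\cdot b_r$. With $\bc=(c_1,\dots,c_R)$ and $d_{rs}=|c_r-c_s|$, the \emph{radius}, \emph{gap}, \emph{scale} and \emph{layout} are
\[
\ell=\max_i|x_i|,\qquad D=\min_{r\ne s}d_{rs},\qquad\varrho=\|\bc\|,\qquad\xi=\bc/\varrho.
\]
A subscript $k$ denotes their values at iteration $k$. Layouts lie on the unit sphere $\Sp$ of centered configurations, and $\Sp_0\subset\Sp$ consists of those with distinct points. The intercluster affinities are summarized by
\[
W_{rs}=\sum_{i\in H_r,\,j\in H_s}p_{ij},\quad
\ue=\min_{\emptyset\ne B\subsetneq[R]}\sum_{r\in B,\,s\notin B}W_{rs},\quad
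\eps=\sum_{r\ne s}W_{rs},\quad
\be=\max_i\,n\sum_{j\nsim i}p_{ij}.
\]
Thus $\ue\le\eps\le\be$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the parameter $\kappa$ introduced below.

Sections \ref{sec:ee} and \ref{sec:emb} analyze the two stages. Sections \ref{sec:gmm} and \ref{sec:any} treat Gaussian mixtures and arbitrary affinities. Section \ref{sec:dis} discusses limitations. All proofs are in Appendices \ref{app:body} to \ref{app:app}.

\section{The Early Exaggeration Stage}\label{sec:ee}

Fix $\kappa\ge2$. We make the following assumptions on the affinities.
\begin{quote}
\textbf{(P1)} $m_r\ge1/\kappa$ and $|H_r|\ge2$ for all $r$, and $n^2p_{ij}\le\kappa$ for all $i,j$.

\textbf{(P2)} $n^2p_{ij}\ge1/\kappa$ whenever $i\sim j$ and $i\ne j$.
\end{quote}
These are the bounds that \citet{CM} use for Gaussian mixtures. The affinities within a cluster are otherwise arbitrary. Our first result is a sup-norm version of their implicit clustering theorem.

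\begin{proposition}[Tight clusters]\label{prop:ee}
Assume (P1) and (P2). Start from a map with $\Delta=\max_i|y_i|>0$ and scale $\varrho_{\rm in}\ge\Delta/n$. Run $K_0$ iterations with $\alpha\ge1$ and $\alpha\eta\le1/\kappa$, and put
\[
\nu=n\big(e^{4\eta K_0}\Delta^2+\alpha\eta K_0\be+e^{-\alpha\eta K_0/(15\kappa^2)}\big).
\]
If $\nu\le1/C$, then the output satisfies
\[
\varrho_{\rm in}/2\le\varrho_{\rm out}\le2\sqrt\nu,\qquad\|\xi_{\rm out}-\xi_{\rm in}\|\le C\nu,\qquad\ell_{\rm out}\le C\nu\varrho_{\rm out}.
\]
\end{proposition}

Early exaggeration thus contracts each cluster and passes on the initial layout almost unchanged. The statement is deterministic, so it covers both random and informative initializations.

\section{The Embedding Stage}\label{sec:emb}

For a small $\delta>0$, we impose the following conditions on the starting map and the tuning parameters. The step size may differ from that of the first stage.
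\begin{quote}
\textbf{(I)} $0<\varrho_0\le1$, $D_0\ge\varrho_0/\kappa$ and $\ell_0\le\delta\varrho_0$.

\textbf{(T)} $h\le\delta n$ and $\be\log(e/\varrho_0)\le\delta$.
\end{quote}
Proposition \ref{prop:ee} supplies (I) when the initial layout has well-separated points. \emph{Throughout this section we assume (P1), (P2), (I), (T) and $n\ge1/\delta$, where $\delta\le\delta_0$ and $\delta_0>0$ depends only on $\kappa$.}

\subsection{Confinement and Expansion}

Let $k_0$ be the first iteration with $D_k\ge D_*$, where $D_*=D_*(\kappa)$ is a large constant. It marks the end of amplification. For $k\ge k_0$, put $t_k=1+(k-k_0)\eta$.

\begin{theorem}[Expansion law]\label{thm:exp}
We have $k_0\eta\lesssim\log(e/\varrho_0)$, and $\ell_k\le\min\{C,D_k/10\}$ for every $k\ge0$. For every $k\ge k_0$ and $r\ne s$,
\begin{equation}\label{law}
\min\{t_k,\eps^{-2}\}^{1/4}\lesssim|c_r^{(k)}-c_s^{(k)}|\lesssim\min\{t_k,\ue^{-2}\}^{1/4}.
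\end{equation}
\end{theorem}

No cluster ever splits or merges with another. When $\ue\asymp\eps$, the two bounds match at all times. In general they match during the expansion phase
\[
\cK=\{k\ge k_0:\ t_k\le\eps^{-2}/C_0\},
\]
where $C_0=C_0(\kappa)$ is a large constant.

\subsection{Central Configurations and Independence from the Data}

\begin{definition}[Central configuration]
For a configuration with distinct points, let
\[
U(\bc)=\sum_{r<s}\frac{m_rm_s}{d_{rs}^2},\qquad F_r(\bc)=\sum_{s\ne r}m_s\frac{c_r-c_s}{d_{rs}^4}.
\]
A layout $\xi\in\Sp_0$ is a central configuration if $G(\xi):=F(\xi)-U(\xi)\xi$ vanishes.
\end{definition}

Since $F=-\frac12\nabla U$ and $\langle\bc,F(\bc)\rangle=U(\bc)$, central configurations are the critical points of $U$ on $\Sp_0$. They depend only on the masses. Call $\{k\in\cK:2^j\le t_k<2^{j+1}\}$ an \emph{epoch}. There are about $2\log_2(1/\eps)$ epochs.

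\begin{theorem}[Self-similar layout]\label{thm:cc}
For every $\theta\in(0,1)$, the bound $\|G(\xi_k)\|\le\theta$ holds throughout all but at most $C\theta^{-3}$ epochs. If $\eps=0$, then $\xi_k$ converges to a central configuration.
\end{theorem}

By \eqref{law}, these layouts lie in a compact subset of $\Sp_0$. For given masses, a small value of $\|G\|$ therefore means that a central configuration is nearby. The exceptional epochs allow for transitions between central configurations. For generic initial layouts there are no late transitions.

\begin{theorem}[Independence from the data]\label{thm:sel}
Fix the masses. There are an open dense set $\Omega\subset\Sp_0$ and a continuous map $\Phi$ from $\Omega$ to the central configurations, both depending only on the masses, with the following property. Given $\xi\in\Omega$, $\theta>0$ and $\kappa$, let $\delta$ be sufficiently small, and suppose that $\varrho_0\le\delta$ and $\|\xi_0-\xi\|\le\delta$. Then
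\[
\|\xi_k-\Phi(\xi)\|\le\theta\qquad\text{whenever}\qquad\delta^{-1}\le t_k\le\delta\eps^{-2}.
\]
\end{theorem}

The choice of $\delta$ is uniform in $n$ and $\mathbf P$. Two data sets with the same cluster proportions, started from the same generic layout, thus show the same arrangement of clusters over this whole range. Their intercluster distances and their internal structure play no role.

\subsection{Three Clusters and the Onset of Global Structure}

Let $R=3$. Put $(a_1,a_2,a_3)=(d_{23}^2,d_{13}^2,d_{12}^2)$ and
\[
\bpsi=\frac{\sqrt2\,(a_1-a_2,\ a_2-a_3,\ a_3-a_1)}{a_1+a_2+a_3},\qquad\psi=|\bpsi|.
\]
By Heron's formula, $\psi\in[0,1]$. It equals $0$ exactly for equilateral triangles and $1$ exactly for collinear ones. Let $\omega$ be the difference between the largest and the smallest of the three numbers $W_{rs}/(m_rm_s)$.

\begin{theorem}[Equilateral law]\label{thm:tri}
Let $R=3$ and $\psi_0\le1-1/\kappa$. There is $\beta=\beta(\kappa)>0$ such that
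\begin{equation}\label{triup}
\psi_k\lesssim t_k^{-\beta}+\eps\sqrt{t_k}\qquad\text{for all }k\in\cK.
\end{equation}
Conversely, if $1\le T\le\eps^{-2}/(2C_0)$, then
\begin{equation}\label{trilow}
\max_{T\le t_k\le2T}\psi_k\ge C^{-1}\omega\sqrt T-CT^{-1/4}.
\end{equation}
\end{theorem}

The triangle is asymptotically equilateral for $1\ll t\ll\eps^{-2}$. This holds for unequal cluster sizes, just as Lagrange's triangular solution of the three-body problem exists for unequal masses. If the three average affinities differ, in the sense that $\omega\asymp\eps$, then \eqref{trilow} shows that the difference becomes visible at $t\asymp\eps^{-2}$.

\subsection{Stabilization}

When $\eps>0$, define the scale-invariant coarse-grained loss
\[
\mathcal L(\bc)=\sum_{r\ne s}\frac{W_{rs}}{\eps}\log\frac{W_{rs}/\eps}{m_rm_sd_{rs}^{-2}/(2U(\bc))}.
\]
This is a t-SNE loss for $R$ weighted points, with output kernel $d^{-2}$.

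\begin{theorem}[Limiting map]\label{thm:stab}
If $\ue>0$, the iterations converge to a stationary map. Its centroids satisfy
\[
\eps^{-1/2}\lesssim d_{rs}\lesssim W_{rs}^{-1/2}\qquad\text{for all }r\ne s.
\]
If also $\eps\le\kappa\ue$, its layout satisfies $\|\nabla\mathcal L(\xi_\infty)\|\lesssim\sqrt\eps$.
\end{theorem}

The limit therefore does reflect the intercluster affinities. However, by \eqref{law}, at least of order $(n/h)\eps^{-2}$ iterations are needed even to reach its scale.

\section{Application I: Gaussian Mixtures}\label{sec:gmm}

Let $X_i\sim N(\mu_r,\Sigma_r)$ independently for $i\in H_r$, where $\|\Sigma_r\|\le1$ and the masses are bounded below as $n\to\infty$. Let $\rho=\min_{r\ne s}|\mu_r-\mu_s|$. We use \eqref{P} with a common bandwidth $\tau$ and assume the following.
\begin{quote}
\textbf{(C1)} $\tau^2\ge\max\{p,\log n\}$ and $\rho^2\ge3\tau^2\log n$.

\textbf{(C2)} Both stages use a step size $h\le n/(\log n)^2$. The first has $K_0=\lfloor(\log n)^2\rfloor$ and $\alpha=n/(\kappa_1h)$, for a large constant $\kappa_1$. The initial points are drawn independently from $N(0,n^{-1}(\log n)^{-4}I_2)$ and then centered.
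\end{quote}
Up to constants, (C2) includes the tuning that \citet{CM} propose for this model.

\begin{corollary}\label{cor:gmm}
Assume (C1) and (C2). With probability tending to one, $\ell_k\le D_k/10$ at every iteration of the embedding stage, and $\eps^{-2}=\exp\{(1+o(1))\rho^2/\tau^2\}$. Let $k=k(n)$ be such that $t=kh/n$ satisfies
\[
t/\log n\to\infty\qquad\text{and}\qquad t\le\exp\{(1-\theta)\rho^2/\tau^2\}
\]
for a fixed $\theta>0$. Then at iteration $k$, in probability, the radius is bounded and all centroid distances are of order $t^{1/4}$. If $R=3$, then $\max d_{rs}/\min d_{rs}\to1$ in probability.
\end{corollary}

For example, the three means may lie on a line, with one spacing a thousand times the other. The plot is still an equilateral triangle.

\section{Application II: Sparse and Arbitrary Affinities}\label{sec:any}

Nearest-neighbor affinities violate (P2). For well-separated data they also produce a disconnected graph $\{(i,j):p_{ij}>0\}$. The next theorem covers this case, with $n$ fixed and $k\to\infty$. Its constants may depend on $\mathbf P$ and on the run.

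\begin{theorem}[Islands]\label{thm:any}
Let $\mathbf P$ be arbitrary, $\alpha=1$ and $0<h\le1$.
\begin{enumerate}
\item[(a)] For every initialization, either all $q_{ij}$ stay bounded away from zero, or $[n]$ splits into $R\ge2$ islands with the following properties. Each island is a union of connected components of the graph. The $q_{ij}$ stay bounded away from zero within islands and tend to zero between them. With the islands as clusters, $D_k\to\infty$, $\ell_k=O(D_k^{2/3})$, and $\xi_k$ converges to a central configuration.
\item[(b)] Suppose the graph has $R\ge2$ components and no isolated vertex. Let $g$ be a centered map whose component centroids are distinct. For every sufficiently small $h$, and then every sufficiently small $\sigma>0$, the islands of the run started at $\sigma g$ are exactly the components. If $R=3$ and the centroids of $g$ are not collinear, the limiting layout is equilateral.
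\end{enumerate}
\end{theorem}

A Gaussian $g$ satisfies the conditions in (b) almost surely.

\section{Discussion}\label{sec:dis}

The arrangement of well-separated clusters passes through three regimes. It first copies the initialization, then relaxes to a central configuration, and only after time $\eps^{-2}$ responds to the intercluster affinities.

The results have limitations. The constants are large, especially the sample size required in Lemma \ref{lem:z}, so the theorems describe orders of magnitude and limits. Uniformity in $n$ is proved for a bounded number of clusters with dense internal affinities. Momentum and adaptive step sizes are not covered.

Two questions remain open. For $R\ge4$, we do not know whether the open dense set $\Omega$ always has full measure; Theorem \ref{thm:cc} applies in either case. We also give no upper bound on the time that the points within a cluster need to converge.

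\appendix

\section{Analysis of the $R$-Body Dynamics}\label{app:body}

In this appendix all masses are at least $1/\kappa$ and all configurations are centered. Put
\[
f(x)=\frac{x}{(1+|x|^2)^2},\qquad\tilde F_r(\bc)=\sum_sm_sf(c_r-c_s).
\]
For $r\ne s$, let $e$ be the unit vector along $c_r-c_s$, and let $B=\{u:e\cdot c_u\ge e\cdot c_r\}$. In $\sum_{u\in B}m_u\,e\cdot F_u$, the pairs inside $B$ cancel and every other pair contributes a nonnegative term. The same holds for $\tilde F$. Keeping only the pair $(r,s)$ gives the lower bounds in
\begin{equation}\label{half}
\kappa^{-2}D^{-3}\le\|F\|\le D^{-3},\qquad\|\tilde F\|\ge\kappa^{-2}|f(c_r-c_s)|.
\end{equation}
Note also that $U\asymp D^{-2}$.

We use the \L ojasiewicz inequality in the following form, which follows from the local form \citep[see][]{AMA} by a finite covering. If $Y$ is real analytic near a compact set and $Y_\infty\in\R$, then there are $\vartheta\in(0,1)$ and $C$ such that $|Y-Y_\infty|^{1-\vartheta}\le C|\nabla Y|$ at all points of the set where $|Y-Y_\infty|\le1/C$.

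\subsection{Perturbed Repulsion}

\begin{lemma}\label{lem:body}
There is $b_*=b_*(\kappa)>0$ with the following property. Let $(\bc_k)_{k\ge k_1}$ be a finite or infinite sequence with $D_{k_1}>0$ and
\begin{equation}\label{pert}
\bc_{k+1}=\bc_k+\gamma_k(F(\bc_k)+\mathbf e_k),\qquad\|\mathbf e_k\|\le b_kD_k^{-3},\quad0<\gamma_k\le b_kD_k^4,\quad b_k\le b_*.
\end{equation}
\begin{enumerate}
\item[(a)] $U(\bc_{k+1})^{-2}-U(\bc_k)^{-2}\asymp\gamma_k$, and $\varrho_k\le\kappa'D_k$ with $\kappa'=C(1+\varrho_{k_1}/D_{k_1})$.
\item[(b)] Put $\sigma_k=\gamma_k/\varrho_k^4\lesssim b_k$. With constants depending on $\kappa$ and $\kappa'$,
\begin{gather}
\log\frac{\varrho_{k+1}}{\varrho_k}=\sigma_k\big(U(\xi_k)+O(b_k)\big),\qquad\xi_{k+1}-\xi_k=\sigma_k\big(G(\xi_k)+O(b_k)\big),\label{polar}\\
U(\xi_{k+1})\le U(\xi_k)-\sigma_k\|G(\xi_k)\|^2+C\sigma_kb_k^2.\label{desc}
\end{gather}
\item[(c)] If $\sum\gamma_k=\infty$ and $b_k\le M\varrho_k^{-1/2}$, then $\xi_k$ converges to a central configuration $\xi_\infty$. Moreover, once $\varrho_k\ge C$, the quantity $Y_k=U(\xi_k)+C/\varrho_k$ decreases to $Y_\infty=U(\xi_\infty)$. Here $C$ depends on $\kappa,\kappa',M$. Once also $Y_k-Y_\infty\le1/C'$,
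\begin{equation}\label{length}
\sum_{j\ge k}\|\xi_{j+1}-\xi_j\|\le C'(Y_k-Y_\infty)^\vartheta,
\end{equation}
where $C'$ and $\vartheta$ depend in addition on the masses and on $Y_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A step has length at most $2\gamma D^{-3}\le2bD$, so the Hessian of $U$ is $O(D^{-4})$ along it. By \eqref{half},
\[
U(\bc)-U(\bc^+)=2\gamma\|F\|^2+O(\gamma bD^{-6})\asymp\gamma U^3\lesssim bU.
\]
Thus $U^{-2}$ increases by an amount of order $\gamma$, and $U^{-1/2}$ increases by an amount of order $\gamma D^{-3}\gtrsim\|\bc^+-\bc\|$. Summing gives $\varrho_k\le\varrho_{k_1}+CD_k$. Finally, $D_k\gtrsim D_{k_1}$ because $U$ decreases.

(b) By (a), the layouts stay in a compact subset of $\Sp_0$. Homogeneity gives $\bc^+/\varrho=\xi+\sigma(F(\xi)+O(b))$, and \eqref{polar} follows. The function $V(\bc)=\|\bc\|^2U(\bc)$ equals $U$ on $\Sp_0$ and has gradient $-2G$ there. By Taylor's formula, $\sigma\lesssim b$ and $\|G\|\lesssim1$,
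\[
U(\xi^+)-U(\xi)\le-2\sigma\|G\|^2+C\sigma b\|G\|+C\sigma b^2.
\]
This implies \eqref{desc}.

(c) By (a), $\varrho_k\to\infty$, so $\sum\sigma_k=\infty$ by \eqref{polar}. Put $\upsilon_k=\varrho_k^{-1/2}$ and $g_k=\|G(\xi_k)\|+\upsilon_k$. For large $\varrho_k$, \eqref{polar} gives $\upsilon_k^2-\upsilon_{k+1}^2\asymp\sigma_k\upsilon_k^2$. If the constant in $Y_k$ is large enough, \eqref{desc} then yields $Y_k-Y_{k+1}\gtrsim\sigma_kg_k^2$. So $Y_k$ decreases to a limit $Y_\infty$.

Apply the \L ojasiewicz inequality to $V(\xi)+C\upsilon^2$. It gives $(Y_k-Y_\infty)^{1-\vartheta}\lesssim g_k$. By concavity,
\[
(Y_k-Y_\infty)^\vartheta-(Y_{k+1}-Y_\infty)^\vartheta\gtrsim\sigma_kg_k\gtrsim\|\xi_{k+1}-\xi_k\|.
\]
This proves \eqref{length} and convergence. Since $\sum\sigma_kg_k<\infty=\sum\sigma_k$, we have $G(\xi_\infty)=0$.
\end{proof}

\begin{lemma}\label{lem:flow}
If $\dot\bc=\tilde F(\bc)$ and $D(0)>0$, then $D(t)\ge e^{-Ct}D(0)$ and $D(t)\to\infty$.
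\end{lemma}

\begin{proof}
We have
\begin{equation}\label{diff}
\dot c_r-\dot c_s=\sum_um_u\,[f(c_r-c_u)-f(c_s-c_u)].
\end{equation}
Since $f$ is Lipschitz, the first claim follows. The flow is the gradient flow of the bounded function $\frac12\sum_{r<s}m_rm_s/(1+d_{rs}^2)$, so $\int_0^\infty\|\tilde F\|^2dt<\infty$. As $\tilde F(\bc(t))$ is Lipschitz in $t$, it tends to zero. By \eqref{half} and continuity, each $d_{rs}$ tends to $0$ or to $\infty$.

Suppose $d_{rs}\to0$. The derivative of $f$ is the identity at $0$ and vanishes at infinity. Hence \eqref{diff} equals $(\mu I_2+o(1))(c_r-c_s)$, where $\mu>0$ is the total mass of those $u$ with $d_{ru}\to0$. Then $d_{rs}$ is eventually increasing, a contradiction.
\end{proof}

\subsection{Triangles}

Let $R=3$. For $\phi=(\phi_1,\phi_2,\phi_3)=(\phi_{23},\phi_{13},\phi_{12})$, consider the velocity $\dot c_r=\sum_{s\ne r}m_s\phi_{rs}(c_r-c_s)$. Put $a=(a_1,a_2,a_3)$ and $S=a_1+a_2+a_3$.

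\begin{lemma}\label{lem:tri}
\begin{enumerate}
\item[(a)] $\psi$ is nonincreasing along $\dot\bc=\tilde F(\bc)$.
\item[(b)] In the setting of Lemma \ref{lem:body}, there are $\lambda,C>0$, depending on $\kappa,\kappa'$, such that $\lambda\sigma_k\le1$ and
\begin{equation}\label{trirec}
\psi_k\le1-\frac1{2\kappa}\quad\Longrightarrow\quad\psi_{k+1}^2\le(1-\lambda\sigma_k)\psi_k^2+C\sigma_kb_k^2.
\end{equation}
In particular, the bound $\psi_k\le1-1/(2\kappa)$ persists while $Cb_k^2\le\lambda/4$.
\item[(c)] $\dot{\bpsi}=J(a/S)\phi$ for a polynomial matrix $J$ that annihilates constant vectors. Its value $J_0$ at equilateral triangles satisfies $|J_0\phi|\gtrsim\max_r\phi_r-\min_r\phi_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law of cosines gives
\begin{equation}\label{adot}
\dot a_3=2(m_1+m_2)\phi_3a_3+m_3[\phi_1(a_1+a_3-a_2)+\phi_2(a_2+a_3-a_1)]
\end{equation}
and its cyclic permutations. Collecting the coefficient of each mass,
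\[
\dot S=\sum_{\rm cyc}m_3[(\phi_1+\phi_2)S-2(a_1-a_2)(\phi_2-\phi_1)].
\]
By Liouville's formula, the area $A$ satisfies $\dot A=A\sum_{\rm cyc}m_3(\phi_1+\phi_2)$. Heron's formula reads $1-\psi^2=48A^2/S^2$. Therefore
\begin{equation}\label{psidot}
\frac{d}{dt}\psi^2=-\frac4S(1-\psi^2)\sum_{\rm cyc}m_3(a_1-a_2)(\phi_2-\phi_1).
\end{equation}
Taking $\phi_r=(1+a_r)^{-2}$ proves (a).

For (b), take $\phi_r=a_r^{-2}$. Since $\psi$ is scale invariant, \eqref{psidot} shows that the derivative of $\psi^2$ in the direction $G$ is at most $-C^{-1}(1-\psi^2)\psi^2$. A constant $\phi$ generates a dilation, so $\|G\|\lesssim\psi$ on compact subsets of $\Sp_0$. Also $\|\nabla\psi^2\|\lesssim\psi$. Taylor's formula and \eqref{polar} give
\[
\psi_{k+1}^2\le\psi_k^2-C^{-1}\sigma_k(1-\psi_k^2)\psi_k^2+C\sigma_k(b_k\psi_k+b_k^2).
\]
Young's inequality yields \eqref{trirec}. If $Cb_k^2\le\lambda/4$, its right side is at most a convex combination of $\psi_k^2$ and $1/4$.

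The first claim in (c) follows from \eqref{adot} and scale invariance. If $J_0\phi=0$, then $\dot a_1=\dot a_2=\dot a_3$. After subtracting a constant from $\phi$, these derivatives vanish. Then $2\|\dot\bc\|^2=\sum_{\rm cyc}m_1m_2\phi_3\dot a_3=0$, which forces $\phi=0$ because the triangle is not degenerate. So the kernel of $J_0$ consists of the constants. Compactness of the set of masses gives the bound.
\end{proof}

\section{Analysis of the Early Iterations}

\subsection{Proof of Proposition \ref{prop:ee}}

We begin with three one-step bounds. Assume (P1), $\alpha\ge1$, $\alpha\eta\le1/\kappa$ and $\Delta=\max_i|y_i|\le1$. Put $\eta'=h/(n-1)\in[\eta,2\eta]$. Then
\begin{align}
\Delta^+&\le(1+\eta'+C\eta\Delta^2)\Delta,\label{l1}\\
\|\bc^+-(1+\eta')\bc\|&\le C\eta(\Delta^2+\alpha\be)\Delta,\label{l2}\\
\ell^+&\le(1+\eta'-\lambda\alpha\eta+C\eta\Delta^2)\ell+C\alpha\eta\be\Delta,\label{l3}
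\end{align}
where $\lambda=0$ in general and $\lambda=1/(5\kappa^2)$ under (P2).

To see this, note that $Z=n(n-1)(1+O(\Delta^2))$. The repulsive displacement at a point $y$ is $(h/Z)\sum_jf(y-y_j)$. On the ball of radius $\Delta$, it differs from $\eta'y$ by a function of size $O(\eta\Delta^3)$ and Lipschitz constant $O(\eta\Delta^2)$.

The attractive coefficients $\pi_{ij}=\alpha hp_{ij}w_{ij}$ lie in $[0,1/n]$. Attraction alone therefore replaces $y_i$ by a convex combination of the points, which gives \eqref{l1}. Attraction within a cluster does not move its centroid, and attraction from other clusters moves each point by at most $2\alpha\eta\be\Delta$. This gives \eqref{l2}.

For \eqref{l3}, take $\pi=\alpha\eta/(5\kappa n)$ under (P2) and $\pi=0$ otherwise, so that $\pi_{ij}\ge\pi$ within clusters. Since $\sum_{j\in H_r}x_j=0$, we may subtract $\pi\sum_{j\in H_r}x_j$ from $x_i+\sum_{j\in H_r}\pi_{ij}(x_j-x_i)$. The result has nonnegative coefficients with sum $1-\pi|H_r|\le1-\lambda\alpha\eta$. This proves \eqref{l3}.

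Now let $\Delta$ be the initial value. By \eqref{l1} and induction, $\Delta_k\le2(1+\eta')^k\Delta\le2\sqrt\nu$ for $k\le K_0$. Indeed, these bounds imply $\sum_k\eta\Delta_k^2\lesssim e^{4\eta K_0}\Delta^2\le\nu/n$. Divide \eqref{l2} and \eqref{l3} by $(1+\eta')^{k+1}$ and iterate, using $\ell_{\rm in}\le2\Delta$ and $1+\eta'\le3$. We obtain
\[
\|(1+\eta')^{-K_0}\bc_{\rm out}-\bc_{\rm in}\|+(1+\eta')^{-K_0}\ell_{\rm out}\lesssim\nu\Delta/n\le\nu\varrho_{\rm in}.
\]
The proposition follows. \qed

\subsection{The Amplification Phase}

From now on $\alpha=1$. With $z=Z/n^2$, the update is $y^+=y+\eta v(y)$, where
\begin{equation}\label{v}
v_i=\frac1n\sum_j\Big(\frac{w_{ij}}z-n^2p_{ij}\Big)w_{ij}(y_i-y_j).
\end{equation}

\begin{lemma}\label{lem:amp}
Assume (P1), (I) and (T). Fix $D_*,T\ge1$, and let $\delta$ be small in terms of $\kappa,D_*,T$. Then the first iteration $k_0$ with $D_k\ge D_*$ satisfies $k_0\eta\le C_*\log(e/\varrho_0)$, $\varrho_{k_0}\le C_*$ and $\ell_{k_0}\le1$, where $C_*=C_*(\kappa,D_*)$. For $k\le k_0+T/\eta$, we have $\ell_k\le C(\kappa,D_*,T)\,\delta\min\{1,D_k\}$. If $R=3$ and $\psi_0\le1-1/\kappa$, then $\psi_k\le1-1/(2\kappa)$ in the same range.
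\end{lemma}

\begin{proof}
Let $k_1$ be the first iteration with $\varrho_k\ge\varrho_*$, for a small constant $\varrho_*(\kappa)$. While $k<k_1$ and $\ell_k\le\varrho_k$, we have $\Delta_k\lesssim\varrho_k$. Put $\iota_k=\eta(\varrho_k^2+\be)$. Then \eqref{l2} and \eqref{l3} give
\[
\varrho_{k+1}\ge(1+\eta/2)\varrho_k,\qquad\|\xi_{k+1}-\xi_k\|\lesssim\iota_k,\qquad\frac{\ell_{k+1}}{\varrho_{k+1}}\le(1+C\iota_k)\frac{\ell_k}{\varrho_k}+C\eta\be.
\]
Geometric growth and (T) imply $k\eta\be\lesssim\delta$ and $\sum_{j<k}\iota_j\lesssim\varrho_k^2+\delta$. By induction, $k_1\eta\lesssim\log(e/\varrho_0)$ and
\begin{equation}\label{lin}
\|\xi_k-\xi_0\|\lesssim\varrho_k^2+\delta,\qquad\ell_k\lesssim\delta\varrho_k\qquad(k\le k_1).
\end{equation}
Either $k_1=0$ or $\varrho_{k_1}\le2\varrho_*$. For small $\varrho_*$ and $\delta$, we thus have $D_k\ge\varrho_k/(2\kappa)$ for $k\le k_1$, and $\varrho_*\le\varrho_{k_1}\le1$. In the case of triangles, also $\psi_k\le1-3/(4\kappa)$ for $k\le k_1$.

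Call a map collapsed if it is constant on each cluster. A collapsed map $\bar y$ with centroids $\bar\bc$ has $1/(2\kappa)\le z(\bar y)\le1$, and $v_i(\bar y)=\tilde F_r(\bar\bc)/z(\bar y)+O(\be)$ for $i\in H_r$. By \eqref{v}, within sup-norm distance $1$ of such a map, $v$ is bounded and Lipschitz in the sup norm, with constants depending only on $\kappa$.

Fix $k'\le k_1$. Let $\bar y(t)$ be the collapsed maps whose centroids solve $\dot{\bar\bc}=\tilde F(\bar\bc)/z(\bar y)$ with $\bar\bc(0)=\bc_{k'}$. The Gronwall estimate for Euler's method gives, for each fixed $T'$ and small $\delta$,
\begin{equation}\label{euler}
\max_i|y_i^{(k)}-\bar y_i((k-k')\eta)|\le Ce^{CT'}(\ell_{k'}+\eta+\be)\le Ce^{CT'}\delta,\qquad0\le(k-k')\eta\le T'.
\end{equation}
Take $k'=k_1$. The curve $\bar\bc$ is a bounded time change of the flow in Lemma \ref{lem:flow}, and its initial point and masses range over a compact set. By continuous dependence and a finite covering, its gap exceeds $D_*+1$ within a time bounded in terms of $\kappa,D_*$. On bounded intervals its gap is bounded below. Its speed is bounded, and for $R=3$ its $\psi$ does not increase. The remaining claims now follow from \eqref{euler}.
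\end{proof}

\section{Analysis of the Expansion and Stabilization Phases}

\subsection{Reduction to the Centroids}

Forces within a cluster cancel in the motion of its centroid. If $D\ge1$ and $\ell\le D/4$, then
\begin{equation}\label{red}
c_r^+=c_r+\frac\eta z\Big[F_r(\bc)+O\Big(\frac{1+\ell^2}{D^5}\Big)\Big]-\frac\eta{m_r}\sum_{s\ne r}W_{rs}\Big[\frac{c_r-c_s}{d_{rs}^2}+O\Big(\frac{1+\ell}{D^2}\Big)\Big].
\end{equation}
Indeed, the repulsive part is $(\eta/z)\sum_{s\ne r}m_s\avg_{i\in H_r,j\in H_s}f(c_r-c_s+x_i-x_j)$. Its linear Taylor term averages to zero. Both the second derivative of $f$ and $f(x)-x/|x|^4$ are $O(|x|^{-5})$. For the attractive part, $x/(1+|x|^2)$ has derivative $O(|x|^{-2})$ and differs from $x/|x|^2$ by $O(|x|^{-3})$.

To use \eqref{red} at all times, we must bound $z$ from below and $\ell$ from above.

\subsection{Confinement of the Clusters}

Up to an additive constant, the t-SNE loss is
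\[
E(y)=\sum_{i\ne j}p_{ij}\log(1+|y_i-y_j|^2)+\log z,\qquad\text{with}\quad\partial E/\partial y_i=-4v_i/n.
\]
The Hessian of $\log(1+|x|^2)$ is at most $2I_2$. That of $w=(1+|x|^2)^{-1}$ has largest eigenvalue $w^2(6-8w)\le2w$. Hence the second derivative of $E$ in a direction $u$ satisfies
\begin{equation}\label{hess}
E''[u,u]\le2\sum_{i\ne j}(p_{ij}+q_{ij})|u_i-u_j|^2.
\end{equation}
The assumptions of Section \ref{sec:emb} are in force for the rest of this appendix.

\begin{lemma}\label{lem:z}
For all $k$, we have $z_k\gtrsim1$, $\max_i|v_i|\lesssim1$, and $E(y^{(k+1)})\le E(y^{(k)})-2\eta\avg_i|v_i|^2$.
\end{lemma}

\begin{proof}
By (I), $E(y^{(0)})\le E_0$ for a positive constant $E_0(\kappa)$. We first show that $E(y)\le E_0$ implies $z\gtrsim1$.

Put $\zeta_{ij}=z/w_{ij}$. Then $E=\sum p_{ij}\log\zeta_{ij}$, and $\sum p_{ij}/\zeta_{ij}\le\kappa$ by (P1). Since $\log_+\zeta\le\log\zeta+1/\zeta$, we get $\sum p_{ij}\log_+\zeta_{ij}\le E_0+\kappa$. Let $B=e^{2(E_0+\kappa)}$ and $a=(B/z)^{1/2}$. By Markov's inequality and (P1), at least $n^2/(2\kappa)$ ordered pairs lie within distance $a$.

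Tile the plane by half-open squares of side $a$, and let $n_Q$ count the points in square $Q$. Each of these pairs lies in equal or adjacent squares, so $9\sum n_Q^2\ge n^2/(2\kappa)$. Let $N=\lceil192\kappa B\rceil$, and take $\delta_0$ so small that $n\ge36\kappa4^N$. For $0\le j\le N$, cut each square into $4^j$ equal squares. By Cauchy--Schwarz, at least
\[
4^{-j}n^2/(18\kappa)-n\ge4^{-j}n^2/(36\kappa)
\]
ordered pairs of distinct indices lie within distance $r_j=\sqrt2\,a2^{-j}$.

Suppose $r_N\ge1$. Then $\sum_{j=0}^Nr_j^{-2}\mathbf 1\{d\le r_j\}\le\frac83(1+d^2)^{-1}$ for all $d\ge0$. Summing over pairs gives $(N+1)/(72\kappa a^2)\le\frac83z$, that is, $N+1\le192\kappa B$. This is false. Hence $r_N<1$ and $z>4^{-N}$.

By \eqref{v}, $|v_i|\lesssim1$ at such a map. Since $|\nabla\log w|\le1$, the value of $z$ changes by at most a factor $2$ along the step. So $p_{ij}+q_{ij}\lesssim n^{-2}$ along it, and \eqref{hess} gives $E^+\le E-(4\eta-C\eta^2)\avg_i|v_i|^2$. Induction completes the proof.
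\end{proof}

The loss controls only a logarithmic moment of each cluster. The next lemma improves this to a bound on every point.

\begin{lemma}\label{lem:conf}
There is $L=L(\kappa)\ge4$ such that, if $\ell_{k_0}\le1$ and $D_k\ge L^3$ for $k_0\le k<k'$, then $\ell_{k'}\le L$.
\end{lemma}

\begin{proof}
Assume inductively that $\ell_k\le L$ for $k_0\le k<k'$. Constants in this proof do not depend on $L$. Fix a cluster $H=H_r$, take all averages over $H$, and put $M_2=\avg|x_i|^2$ and $M_4=\avg|x_i|^4$. Points of other clusters are at distance at least $L^3/2$. By \eqref{v},
\begin{equation}\label{int}
x_i^+=x_i+\eta\big(u_i+O(L^{-3})\big),\qquad u_i=m_r\avg_j\Big(\frac{w_{ij}}z-n^2p_{ij}\Big)w_{ij}(x_i-x_j).
\end{equation}

\emph{Step 1: most points are near the centroid.} By Lemma \ref{lem:z} and (P2), $\avg_{i,j}\log(1+|x_i-x_j|^2)\lesssim1$. So for each $\theta\in(0,\frac12]$, some ball of radius $B=B(\kappa,\theta)$ contains a fraction at least $1-\theta$ of $H$. Since $\avg x_i=0$, Cauchy--Schwarz bounds the norm of its center by $B+2\sqrt{\theta M_2}$. The points in this ball thus satisfy $|x_j|\le a$, where $a^2=8B^2+8\theta M_2$. If $|x_i|\ge2a$, it follows that $\avg_jw_{ij}\le\theta+4/|x_i|^2$. Therefore
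\begin{equation}\label{tight}
\avg_{i,j}|x_i|^2w_{ij}\le4a^2+\theta M_2+4=32B^2+4+33\theta M_2.
\end{equation}

\emph{Step 2: the fourth moment.} We have the identity
\[
(x_i-x_j)\cdot(|x_i|^2x_i-|x_j|^2x_j)=\tfrac12(|x_i|^2+|x_j|^2)|x_i-x_j|^2+\tfrac12(|x_i|^2-|x_j|^2)^2.
\]
Its value lies between $\frac12$ and $\frac32$ times $(|x_i|^2+|x_j|^2)|x_i-x_j|^2$. Symmetrize in $i,j$, and use $w_{ij}|x_i-x_j|^2=1-w_{ij}$ and (P2). This gives
\[
\avg_i|x_i|^2x_i\cdot u_i\le\frac{m_r}2\Big[-\frac{M_2}\kappa+\Big(\frac3z+\frac1\kappa\Big)\avg_{i,j}|x_i|^2w_{ij}\Big].
\]
By \eqref{tight} with a small fixed $\theta$, the right side is at most $C-M_2/C$. The error in \eqref{int} changes $M_4$ by $O(\eta)$, because $|x_i|^3\le L^3$. The Taylor remainder is $O(\eta^2(1+M_2))$. As $\eta$ is small and $M_2\ge M_4/L^2$,
\[
M_4^+\le\Big(1-\frac\eta{CL^2}\Big)M_4+C\eta.
\]
Hence $M_4\lesssim L^2$ throughout. In particular, only a fraction $O(L^{-2})$ of $H$ has $|x_j|>L/4$.

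\emph{Step 3: the outer points.} If $|x_i|\le L/2$, then $|x_i^+|\le L$ because velocities are bounded. Suppose $|x_i|>L/2$. By Step 2, the repulsive part of $u_i$ is $O(L^{-2})$. The attractive coefficients $\pi_{ij}=hp_{ij}w_{ij}$ sum to at most one, and $\pi_{ij}\gtrsim\eta/(nL^2)$ for $j\in H\setminus\{i\}$. For large $L$, at least half of $H$ has $|x_j|\le L/4$. Thus
\[
|x_i^+|\le L-\sum_{j\in H}\pi_{ij}(L-|x_j|)+\frac{C\eta}{L^2}\le L-\frac\eta{CL}+\frac{C\eta}{L^2}\le L
\]
if $L$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}

Lemma \ref{lem:amp} covers $k\le k_0$.

\paragraph{Radius and lower bound.} Write $U_k=U(\bc_k)$. While $\ell_k\le L$ and $D_k\ge L^3$, equation \eqref{red} has the form \eqref{pert}, apart from the requirement $b_k\le b_*$, with
\begin{equation}\label{bk}
\gamma_k=\eta/z_k\asymp\eta,\qquad b_k=C_1(D_k^{-2}+\eps D_k^2).
\end{equation}
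Choose $D_*$ so large that $U_k\le U_{k_0}$ implies $D_k\ge L^3$ and $C_1D_k^{-2}\le b_*/2$.

Suppose $U_j\le U_{k_0}$ for $k_0\le j\le k$. Then $\ell_k\le L$ by Lemma \ref{lem:conf}. If $C_1\eps D_k^2\le b_*/2$, Lemma \ref{lem:body}(a) gives $U_{k+1}^{-2}\ge U_k^{-2}+\eta/C$. Otherwise $D_k\gtrsim\eps^{-1/2}$, and since each point moves by $O(\eta)$, we get $U_{k+1}^{-2}\ge\eps^{-2}/C$. This exceeds $U_{k_0}^{-2}$, because $\eps\le\delta_0$ and $\varrho_{k_0}\le C_*$. By induction, for all $k\ge k_0$,
\[
\ell_k\le L\le D_k/10,\qquad U_k^{-2}\gtrsim\min\{t_k,\eps^{-2}\}.
\]

\paragraph{Upper bound.} Let $\cA$ be a partition of $[R]$ into $|\cA|$ blocks. Let $\Pi_\cA$ be the orthogonal projection that replaces each $c_r$ by the center of mass $c_B$ of its block $B$. For $\mu=1/(800\kappa)$ and $\Lambda\ge C$, define the Graf-type function
\[
\Gamma(\bc)=\max_\cA\big\{\|\Pi_\cA\bc\|^2+\Lambda^2\mu^{|\cA|}\big\},\qquad\text{so that}\quad\varrho^2\le\Gamma\le\varrho^2+\Lambda^2.
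\]
Let $\cA$ attain the maximum at $\bc_{k+1}$, and put $N=|\cA|$. Compare $\cA$ with the partition into singletons, and with the partitions obtained by merging two blocks. This gives, at iteration $k+1$,
\begin{equation}\label{blocks}
|c_r-c_B|^2\le\kappa\Lambda^2\mu^N\quad(r\in B),\qquad|c_B-c_{B'}|^2\ge\tfrac12\Lambda^2\mu^{N-1}\quad(B\ne B').
\end{equation}
Moreover, $\Gamma(\bc_{k+1})-\Gamma(\bc_k)\le\|\Pi_\cA\bc_{k+1}\|^2-\|\Pi_\cA\bc_k\|^2$. The right side is zero if $N=1$.

Let $N\ge2$, and let $B(i)$ be the block containing the cluster of $i$. The ratio of the two lengths in \eqref{blocks} is $1/20$. Radii and steps are bounded and $\Lambda$ is large. So at iteration $k$, each $|y_i-c_{B(i)}|$ is at most one tenth of the smallest distance between block centers. Consequently,
\[
\tfrac12\le w_{ij}(y_i-y_j)\cdot(c_{B(i)}-c_{B(j)})\le2\qquad\text{whenever }B(i)\ne B(j).
\]
Let $P_\cA$ and $Q_\cA$ be the sums of $p_{ij}$ and $q_{ij}$ over these pairs. Then $P_\cA\ge\ue$ and $Q_\cA\lesssim\Lambda^{-2}$. The first-order change of $\|\Pi_\cA\bc\|^2$ is
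\begin{equation}\label{virial}
\eta\sum_{B(i)\ne B(j)}(q_{ij}-p_{ij})w_{ij}(y_i-y_j)\cdot(c_{B(i)}-c_{B(j)})\le\eta(2Q_\cA-\tfrac12P_\cA).
\end{equation}
The second-order change is at most $C\eta^2(P_\cA+Q_\cA)^2\le\frac14\eta(P_\cA+Q_\cA)$. In all cases,
\[
\Gamma(\bc_{k+1})-\Gamma(\bc_k)\le\eta\,(C\Lambda^{-2}-\ue/4)_+.
\]
Given $k$, take $\Lambda$ to be a large constant times $\min\{t_k,\ue^{-2}\}^{1/4}$ and sum from $k_0$ to $k-1$. This gives $\varrho_k\lesssim\Lambda$. \qed

\subsection{Proof of Theorem \ref{thm:cc}}

For large $C_0$, \eqref{law} and \eqref{bk} show that Lemma \ref{lem:body} applies throughout $\cK$, with $\kappa'\lesssim1$ and
\begin{equation}\label{rates}
\varrho_k\asymp D_k\asymp t_k^{1/4},\qquad\sigma_k\asymp\eta/t_k,\qquad b_k^2\lesssim t_k^{-1}+\eps^2t_k.
\end{equation}
Thus $\sum_\cK\sigma_kb_k^2\lesssim1$. Summing \eqref{desc} gives $\sum_\cK(\eta/t_k)\|G(\xi_k)\|^2\lesssim1$.

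By \eqref{polar}, $G(\xi_k)$ changes by $O(\eta/t_k)$ per iteration. If $\|G(\xi_k)\|>\theta$, then $\|G(\xi_{k'})\|>\theta/2$ for all $k'\in\cK$ with $0\le t_{k'}-t_k\le\theta t_k/C$. Unless $k$ lies in one of the last two epochs, its epoch and the next therefore contribute at least $\theta^3/C$ to the sum. This proves the first claim. If $\eps=0$, then $b_k\lesssim\varrho_k^{-2}$ and Lemma \ref{lem:body}(c) applies. \qed

\subsection{Proof of Theorem \ref{thm:sel}}

\paragraph{Step 1: the map $\Phi$.} Along $\dot\bc=\tilde F(\bc)$ the scale increases strictly, since $\langle\bc,\tilde F(\bc)\rangle>0$ for $\bc\ne0$. With $\varrho$ as the independent variable,
\begin{equation}\label{shape}
\varrho\,\frac{d\xi}{d\varrho}=\frac{\tilde F(\varrho\xi)}{\langle\xi,\tilde F(\varrho\xi)\rangle}-\xi.
\end{equation}
The right side is analytic in $(\varrho^2,\xi)$ and vanishes at $\varrho=0$. So the equation can be started at $\varrho=0$, and it defines diffeomorphisms $\Psi_\varrho$ of $\Sp$ with $\Psi_\varrho(\xi)=\xi+O(\varrho^2)$. We call the curves $\varrho\mapsto\Psi_\varrho(\xi)$ exact orbits.

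If $\xi\in\Sp_0$, the gap tends to infinity by Lemma \ref{lem:flow}. Once it is large, the flow sampled at any time steps $\gamma_k\le1$ satisfies \eqref{pert} with $b_k=CD_k^{-2}$. By Lemma \ref{lem:body}(c), the limit $\Phi(\xi)=\lim_{\varrho\to\infty}\Psi_\varrho(\xi)$ exists and is central. By continuous dependence, $\kappa'$ and $M$ can be chosen uniformly in a neighborhood of $\xi$.

\paragraph{Step 2: the set $\Omega$.} Locally, $U\circ\Phi$ is the decreasing limit of the continuous functions $U\circ\Psi_\varrho+C/\varrho$. It is therefore upper semicontinuous. It takes finitely many values, because a smooth semialgebraic function has finitely many critical values. Let $\Omega$ be the open set on which $U\circ\Phi$ is locally constant. In any nonempty open set, a point minimizing $U\circ\Phi$ over that set belongs to $\Omega$. Hence $\Omega$ is dense.

Fix $\xi\in\Omega$ and put $\xi^*=\Phi(\xi)$. All nearby orbits have the same $Y_\infty$, so \eqref{length} holds for them with common constants. For every $\theta>0$ there are thus $u_0$ and a neighborhood $\mathcal N$ of $\xi$ such that
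\begin{equation}\label{stable}
\|\Psi_\varrho(\xi')-\xi^*\|\le\theta/4\qquad\text{for all }\xi'\in\mathcal N\text{ and }\varrho\ge e^{u_0}.
\end{equation}
In particular, $\Phi$ is continuous on $\Omega$.

\paragraph{Step 3: the iterations as an approximate orbit.} We may take $\theta$ small and $u_0$ large. Below, $o(1)$ refers to $\delta\to0$, uniformly over the admissible runs.

On every compact range of positive scales, the layout of the run converges to $\Psi_\varrho(\xi)$, and $\ell_k=o(1)$. To see this, use \eqref{lin} up to a small fixed scale $\varrho'$ and \eqref{euler} afterwards. Every limit is then the exact orbit of a point $\xi+O(\varrho'^2)$, and $\varrho'$ is arbitrary.

Use the time $u=\log\varrho$. Near $\xi^*$, use the coordinate $\zeta$ given by orthogonal projection onto the tangent space. Then \eqref{shape} reads $\zeta'=X(\zeta,u)$, where $X$ differs from the field $G/U$ by $O(e^{-2u})$ in $C^1$. Since $G/U$ is a gradient field vanishing at $\xi^*$, its linearization $A$ is symmetric. The Lipschitz constant of $X(\zeta,u)-A\zeta$ on $\{|\zeta|\le2\theta,\ u\ge u_0\}$ can be made as small as we wish.

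By \eqref{polar}, $\log\varrho_k$ increases once it exceeds $u_0-1$, as long as $t_k\le\delta\eps^{-2}$. Interpolate the run linearly in $u$, obtaining $\zeta(u)$ on $[u_0,u_1]$. Here $u_1=\log\varrho_k$ for any $k$ with $t_k\le\delta\eps^{-2}$ such that the layouts between times $u_0$ and $u_1$ lie within $\theta$ of $\xi^*$. By \eqref{polar} and \eqref{bk}, the defect $\mathbf d=\zeta'-X(\zeta,u)$ satisfies
\[
|\mathbf d(u)|\lesssim e^{-2u}+\eps e^{2u},\qquad\text{and}\qquad\eps e^{2u_1}\lesssim\sqrt\delta.
\]
On bounded ranges of $u$, also $\mathbf d=o(1)$. Indeed, there $\ell_k=o(1)$, so $\bc^+-\bc=\gamma(\tilde F(\bc)+o(1))$ with $\gamma=o(1)$. Fix $\lambda\in(0,1)$ such that $\pm\lambda$ are not eigenvalues of $A$. We can then split $\mathbf d=\mathbf d_1+\mathbf d_2$ with
\[
|\mathbf d_1(u)|\le o(1)\,e^{-\lambda(u-u_0)},\qquad|\mathbf d_2(u)|\le o(1)\,e^{\lambda(u-u_1)}.
\]

\paragraph{Step 4: removal of the defect.} We use the Lyapunov--Perron method. For $\lambda'=\pm\lambda$, the operator $\chi\mapsto\chi'-A\chi$ on $[u_0,u_1]$ has a right inverse that is bounded in the norm $\sup e^{-\lambda'u}|\chi(u)|$, uniformly in the interval. It is obtained by solving forward from zero at $u_0$ on the eigenspaces with eigenvalue below $\lambda'$, and backward from zero at $u_1$ on the others.

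Since $X-A\zeta$ has a small Lipschitz constant, the contraction principle with $\lambda'=-\lambda$ solves
\[
\chi_1'=X(\zeta+\chi_1,u)-X(\zeta,u)-\mathbf d_1,\qquad\sup|\chi_1|=o(1).
\]
The curve $\zeta+\chi_1$ has defect $\mathbf d_2$. Repeating the argument with $\lambda'=\lambda$ gives an exact orbit within $o(1)$ of $\zeta$ on all of $[u_0,u_1]$, uniformly in $u_1$.

At time $u_0$, this orbit is within $o(1)$ of $\Psi_{e^{u_0}}(\xi)$. It is therefore the orbit of a point in $\mathcal N$. By \eqref{stable}, the run stays within $\theta/2$ of $\xi^*$ up to $u_1$. One iteration changes the layout by $o(1)$, so induction extends the bound to all $t_k\le\delta\eps^{-2}$. Finally, in this range $t_k\ge1/\delta$ implies $\varrho_k\ge e^{u_0}$ for small $\delta$. \qed

\subsection{Proof of Theorem \ref{thm:tri}}

By \eqref{rates}, we can choose $T_1(\kappa)$ and $C_0$ so that $Cb_k^2\le\lambda/4$ for all $k\in\cK$ with $t_k\ge T_1$. Lemma \ref{lem:amp} with $T=T_1$, followed by Lemma \ref{lem:tri}(b), gives $\psi_k\le1-1/(2\kappa)$ throughout $\cK$.

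Put $\Theta_k=C'(t_k^{-2\beta}+\eps^2t_k)$. For large $C'$ and small $\beta\le\frac12$, \eqref{rates} gives
\[
(1-\lambda\sigma_k)\Theta_k+C\sigma_kb_k^2\le(1-\lambda\sigma_k/2)\Theta_k\le\Theta_{k+1}.
\]
By \eqref{trirec} and induction, $\psi_k^2\le\Theta_k$. This proves \eqref{triup}.

For \eqref{trilow}, let $\theta$ be the maximum on its left side, and let $\mathbf g$ have entries $g_{rs}=W_{rs}/(m_rm_s)$. In the range considered, $\eps\lesssim D^{-2}$. By \eqref{red},
\[
c_r^+-c_r=\eta\sum_{s\ne r}m_s\Big(\frac1{zd_{rs}^4}-\frac{g_{rs}}{d_{rs}^2}\Big)(c_r-c_s)+O(\eta D^{-4}).
\]
Each $d_{rs}^2$ equals $(S/3)(1+O(\theta))$ and is of order $\sqrt T$. Lemma \ref{lem:tri}(c) therefore gives
\[
\bpsi_{k+1}-\bpsi_k=-\frac{3\eta}{S_k}J_0\mathbf g+O\Big(\frac\eta T\big(\theta+T^{-1/4}\big)\Big).
\]
Summing over $T\le t_k<t_{k+1}\le2T$ yields $2\theta\ge C^{-1}\sqrt T\,|J_0\mathbf g|-C(\theta+T^{-1/4})$. Since $|J_0\mathbf g|\gtrsim\omega$, the claim follows. \qed

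\subsection{Proof of Theorem \ref{thm:stab}}

By Theorem \ref{thm:exp}, the iterates are bounded. The loss $E$ is analytic and satisfies the descent inequality of Lemma \ref{lem:z}. The \L ojasiewicz argument of Lemma \ref{lem:body}(c), applied to $E$, shows that the steps are summable. The iterates thus converge, and $v=0$ at the limit.

The lower bound on $d_{rs}$ follows from \eqref{law}. For the upper bound, suppose $W_{rs}>0$. Let $\cA$ attain the maximum in $\Gamma$ at the limit, with $\Lambda=CW_{rs}^{-1/2}$. The left side of \eqref{virial} vanishes, so $P_\cA\le4Q_\cA<W_{rs}$ for large $C$. Hence $r$ and $s$ lie in one block, and \eqref{blocks} gives $d_{rs}\lesssim\Lambda$.

If $\eps\le\kappa\ue$, all $d_{rs}$ are of order $\eps^{-1/2}$. At the limit, \eqref{red} becomes
\[
\sum_{s\ne r}\Big(\frac{m_rm_s}{zd_{rs}^2}-W_{rs}\Big)\frac{c_r-c_s}{d_{rs}^2}=O(\eps^2).
\]
Take the inner product with $c_r$ and sum over $r$. This gives $U/z-\eps/2=O(\eps^{3/2})$, so $1/z=(1+O(\sqrt\eps))\,\eps/(2U)$. Therefore
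\[
\frac{\partial\mathcal L}{\partial c_r}=\frac4\eps\sum_{s\ne r}\Big(W_{rs}-\frac{\eps\,m_rm_s}{2Ud_{rs}^2}\Big)\frac{c_r-c_s}{d_{rs}^2}=O(\eps).
\]
By scale invariance, $\nabla\mathcal L(\xi)=\varrho\,\nabla\mathcal L(\bc)=O(\sqrt\eps)$. \qed

\section{Analysis of the Two Applications}\label{app:app}

\subsection{Proof of Corollary \ref{cor:gmm}}

By Gaussian concentration, with probability at least $1-1/n$, every $X_i$ lies within $\sqrt p+2\sqrt{\log n}\le3\tau$ of its mean. On this event the denominators in \eqref{P} are of order $n$, so $n^2p_{ij}\asymp\exp(-|X_i-X_j|^2/2\tau^2)$. Thus (P1) and (P2) hold with a constant $\kappa_1$, and
\[
e^{-(\rho+6\tau)^2/2\tau^2}\lesssim\eps\le\be\lesssim e^{-(\rho-6\tau)^2/2\tau^2}\le n^{-3/2+o(1)}.
\]
This gives the formula for $\eps^{-2}$.

For the initialization, $n\Delta^2=O((\log n)^{-3})$ and $\varrho_{\rm in}$ is of order $n^{-1}(\log n)^{-2}$, both in probability. The initial layout is uniform on $\Sp$. Proposition \ref{prop:ee}, with the constant $\kappa_1$, applies with $\nu\to0$.

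Hence for each $\theta'>0$ there is $\kappa\ge\kappa_1$ such that, for large $n$, the assumptions of Section \ref{sec:emb} hold with probability at least $1-\theta'$. The same is true of $\psi_0\le1-1/\kappa$ when $R=3$. On this event $k_0\eta=O(\log n)$, so $t_k/t\to1$ and $\eps\sqrt{t_k}\to0$. Theorems \ref{thm:exp} and \ref{thm:tri} give the result, since $\theta'$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:any}}

Constants here may depend on $n$, $\mathbf P$ and an upper bound for the initial loss. After Step 1 they may also depend on the constants found there. By \eqref{hess}, $E''[u,u]\le8\sum_i|u_i|^2$. The step is $-(h/4)\nabla E$, so $E$ does not increase when $h\le1$. Since $E=\sum p_{ij}\log(1/q_{ij})-2\log n$, we have $q_{ij}\gtrsim1$ on the edges of the graph. For distinct $i,j,l$,
\begin{equation}\label{quasi}
1/q_{ij}\le2/q_{il}+2/q_{lj}.
\end{equation}
Hence $q_{ij}\gtrsim1$ within each connected component, at all times.

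\paragraph{Step 1: choice of the islands.} For a partition of $[n]$ into unions of components, let $Q_k$ be the sum of $q_{ij}$ over pairs in different parts. Among the partitions with $\liminf Q_k=0$, choose one with the largest number $R$ of parts. The trivial partition is always eligible. We claim that there are $\theta,\Lambda>0$ such that, for all large $k$,
\begin{equation}\label{claim}
Q_k\le\theta\quad\Longrightarrow\quad q_{ij}\ge1/\Lambda\ \text{ for all distinct }i\sim j.
\end{equation}
Otherwise there is a subsequence along which $Q_k\to0$, all $q_{ij}$ converge, and some limit with $i\sim j$ is zero. By \eqref{quasi}, the relation ``$i=j$ or $\lim q_{ij}>0$'' is an equivalence. Its classes form a strictly finer eligible partition, a contradiction.

If $R=1$, \eqref{claim} is the first alternative in (a). Assume from now on that $R\ge2$.

\paragraph{Step 2: the islands grow more slowly than their gaps.} Put $I=1+\avg_i|x_i|^2\asymp1+\ell^2$ and $\chi=I/D^2$. Some island contains an edge, so $Z\gtrsim1/I$ at all times. It follows that $Q_k\lesssim\chi_k$ when $\chi_k$ is small. Conversely, if $k$ is large and $Q_k$ is small, \eqref{claim} gives $Z\asymp1/I$. Then $1+|y_i-y_j|^2\ge1/(ZQ_k)$ for $i\nsim j$ implies $\chi_k\lesssim Q_k$. In particular, $\liminf\chi_k=0$.

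Fix a small $\chi_*>0$, and consider a large $k$ with $\chi_k\le\chi_*$. Then $Z\asymp1/I$. Since $\eps=0$, equation \eqref{red} has the form \eqref{pert} with $\gamma_k\asymp\eta I_k$ and $b_k=C\chi_k$.

The first-order change of $I$ is
\[
\eta\sum_{i\ne j}(q_{ij}-p_{ij})w_{ij}(y_i-y_j)\cdot(x_i-x_j).
\]
Pairs within islands contribute $\eta\sum_{i\sim j}(q_{ij}-p_{ij})(1-w_{ij})\le\eta(Z-Q_k)$. The other pairs contribute at most $\eta Q_k$, because for them $p_{ij}=0$ and $|x_i-x_j|\le|y_i-y_j|$. The second-order change is $O(\eta^2Z)$, because $|v_i|\le2n\sqrt Z$. Hence $I_{k+1}-I_k\le C\eta/I_k$. With $U_k=U(\bc_k)$, Lemma \ref{lem:body}(a) gives
\[
I_{k+1}^3-I_k^3\le C\eta I_k\le C(U_{k+1}^{-2}-U_k^{-2}).
\]
Start at a large $k_1$ with $\chi_{k_1}$ very small. As long as the preceding values of $\chi$ are at most $\chi_*$, we have $U_k\le U_{k_1}$ and $I_k\le I_{k_1}+CU_k^{-2/3}$. Therefore
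\[
\chi_k\asymp I_kU_k\le I_{k_1}U_k+CU_k^{1/3}\lesssim\chi_{k_1}^{1/3}.
\]
By induction, $\chi_k\le\chi_*$ for all $k\ge k_1$. Since $\gamma_k\gtrsim\eta$, it follows that $D_k\to\infty$, $I_k=O(D_k^{4/3})$ and $Q_k\to0$. Also $b_k=O(\varrho_k^{-2/3})$, because $\varrho_k\le\kappa'D_k$. Lemma \ref{lem:body}(c) and \eqref{claim} complete the proof of (a).

\paragraph{Step 3: proof of (b).} Take the components as clusters. For small $\sigma$ the initial loss is at most $1$. The conclusion of \eqref{claim} then holds at all times, with $\Lambda$ depending only on $\mathbf P$. So Step 2 applies from any iteration at which $\chi$ is below a threshold depending only on $\mathbf P$. Its constants are uniform in $h\le1$.

Choose $\kappa\ge n^2$ so that the layout of $g$ has gap at least $2/\kappa$. In the noncollinear case with $R=3$, require also $\psi\le1-2/\kappa$. Then (P1) holds, and so does (T) when $h\le\delta$, because $\be=0$.

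On centered maps, the linearization of \eqref{update} at zero is $(1+\eta')\,\mathrm{Id}-h\mathbf L$, where $\mathbf L$ is the graph Laplacian of $\mathbf P$. The eigenvalues of $\mathbf L$ lie in $[0,1]$, and its kernel consists of the collapsed maps. A high power of the linearization thus sends $g$ to a map with the same layout and with $\ell/\varrho\le\delta/2$. For small $\sigma$, the corresponding iterate of $\sigma g$ satisfies (I).

Lemma \ref{lem:amp} with a large $D_*$ now gives an iteration $k_0$ with $\chi_{k_0}\le2/D_*^2$ and $\varrho_{k_0}\le C_*$. By Step 2, the components are the islands.

Finally, let $R=3$ with a noncollinear start. Step 2 gives $b_k\lesssim D_k^{-2/3}\lesssim t_k^{-1/6}$ for $k\ge k_0$, with constants independent of $h$, $\sigma$ and $\delta$. Choose $T$ in Lemma \ref{lem:amp} so large that $Cb_k^2\le\lambda/4$ for $t_k\ge T$. Then \eqref{trirec} applies at every $k\ge k_0$. Since $b_k\to0$ and $\sum\sigma_k=\infty$, we conclude that $\psi_k\to0$. \qed

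\end{document}
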